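# How little noise is enough

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study integration of Lipschitz functions on $[0,1]^d$, $d\ge2$, from $n$ observations. Plaskota showed that Gaussian white noise lets an adaptive design simulate Monte Carlo, which reduces the error from $n^{-1/d}$ to $n^{-1/2}$. We ask how much of the noise can be removed.

For every $\alpha<1/2+1/d$, a deterministic adaptive method with *exact* data has error $O(n^{-\alpha})$ for each function outside a set that meets every finite-dimensional subspace in Hausdorff dimension zero. For $1/d<\alpha\le1/2$, the best possible bound on the logarithmic dimension of these intersections is exactly $\alpha d-1$. For $k$-wise independent noise ($k\ge2$) of unknown law, with mean zero, given variance and kurtosis at most 3, the minimax error has order $n^{-\min\{1/2,\,(1+\lfloor k/2\rfloor)/d\}}$, up to a factor $\log n$ when the two exponents coincide.

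## 1 Introduction

Adaptive designs do not reduce the worst case error of estimating a linear functional over a convex and symmetric class. Plaskota (1995) found that this fails in the statistical setting. The difference of two noisy observations at one point is a random number, and an adaptive design can use it to run Monte Carlo. For integration of $d$-variate Lipschitz functions, the minimal error is of order $n^{-1/2}$ with Gaussian white noise and of order $n^{-1/d}$ with exact data.

That argument uses noise of ideal quality: the errors are independent, and their law is known and continuous. The work on Monte Carlo with few random bits by Heinrich *et al.* (2004) also assumes ideal randomness. It is therefore natural to ask what the design really needs. We consider two ways of taking the noise away.

- With no noise at all, the rate $n^{-\alpha}$ can be achieved for any $\alpha<1/2+1/d$ outside a very small set of functions. For $1/d<\alpha\le1/2$, which is the whole range between Plaskota's two rates, we find how small this set can be. Its logarithmic Hausdorff dimension can be made at most $\alpha d-1$ on all finite-dimensional subspaces, and for every method it is at least $\alpha d-1$ on some line.

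- With $k$-wise independent noise of unknown law and kurtosis at most 3, every two degrees of independence add $1/d$ to the minimax exponent, until it reaches $1/2$. Pairwise independence already gives $n^{-2/d}$ for $d>4$, but no fixed $k$ removes the curse of dimensionality.

The first result does not contradict the worst case lower bound, since the constant in the error estimate depends on the function. It does need adaption: a nonadaptive method misses every rate $n^{-\alpha}$, $\alpha>1/d$, at almost all points of some line segment.

Both upper bounds come from one quadrature rule, which works with a random source whose first $m$ letters carry only about $s\log_2m$ bits of entropy. The lower bounds for adaptive designs allow arbitrary Borel designs and estimators.

Two questions remain open. We do not determine the optimal dimension for $1/2<\alpha\le1/2+1/d$, and we do not know whether the logarithm in the borderline case of the second result is needed.

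## 2 Designs, exceptional sets and dependent noise

Let $D=[0,1]^d$, $d\ge2$, and let $X$ be the space of real Lipschitz functions on $D$. By $F\subset X$ we denote the functions that are 1-Lipschitz for the maximum norm, and all distances in $\mathbb R^d$ refer to this norm. We estimate $S(f)=\int_Df(u)\,du$ from the data

$$y_i=f(t_i(y_1,\dots,y_{i-1}))+x_i,\qquad1\le i\le n.\tag{1}$$

The Borel maps $t_i:\mathbb R^{i-1}\to D$ form the *design* $T_n$, which is *nonadaptive* if they are all constant. An *estimator* $S_n$ is a Borel function of the data. No external random numbers are available, and only observations are counted as cost.

### 2.1 Exact data

A *method* is a sequence $(S_n,T_n)_{n\ge1}$ applied with $x=0$. Its *exceptional set* for the exponent $\alpha$ is

$$E_\alpha=\Big\{f\in X:\ \limsup_{n\to\infty}n^\alpha|S(f)-S_n(f)|=\infty\Big\}.$$

For $s>0$, let $\mathcal H_s$ be the Hausdorff measure with gauge $h_s(r)=(\log(e+1/r))^{-s}$. The *logarithmic dimension* of a subset $E$ of a finite-dimensional normed space is

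$$\dim_{\log}E=\inf\{s>0:\ \mathcal H_s(E)=0\}.$$

It does not depend on the norm. A set of finite logarithmic dimension has ordinary Hausdorff dimension zero.

We use Frostman's lemma in the following form, see Carleson (1967, Section II). A Borel set $E$ has $\mathcal H_s(E)>0$ if and only if some compact subset of $E$ carries a probability measure $\nu$ such that, for some constant $C$,

$$\nu(U)\le C\,h_s(\operatorname{diam}U)\quad\text{for all Borel sets }U.\tag{2}$$

### 2.2 Dependent noise

For $k\ge2$ and $\sigma>0$, let $W_k(\sigma)$ be the set of laws of $x=(x_1,\dots,x_n)$ under which any $k$ or fewer coordinates are independent and

$$\mathbb Ex_i=0,\qquad\mathbb Ex_i^2=\sigma^2,\qquad\mathbb Ex_i^4\le3\sigma^4.$$

Gaussian white noise belongs to every $W_k(\sigma)$. The minimal error is

$$R^{(k)}_{\rm adp}(n,\sigma)=\inf_{S_n,T_n}\ \sup_{W_k(\sigma)}\ \sup_{f\in F}\big(\mathbb E(S(f)-S_n(f,x))^2\big)^{1/2}.$$

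For a nonadaptive design and a linear estimator, all laws in $W_k(\sigma)$ give the same error.

## 3 Related results in different settings

### 3.1 Worst case and randomized settings

For exact data, the minimal error over $F$ has order $n^{-1/d}$ for deterministic methods and $n^{-1/2-1/d}$ for randomized ones, see Bakhvalov (1959) and Novak (1988). Heinrich *et al.* (2004) showed that $(2+d)\log_2n$ independent fair bits suffice for the second rate. They also obtained lower bounds by listing all outcomes of the bits, and Heinrich (2020) extended these to adaptive algorithms. We use the same counting idea in Section 5.5. Heinrich (2024) showed that for some linear functionals adaption helps even when ideal random numbers are available.

### 3.2 Asymptotic setting

Convergence for individual inputs is the subject of the asymptotic setting, see Traub *et al.* (1988, Chapter 10). By Trojan's theorem, every adaptive method for a continuous linear problem on a Banach space converges at essentially no better than the worst case rate on a dense set of inputs. In our case $E_\alpha$ is dense for $\alpha>1/d$. Density, however, says nothing about measure or dimension. Our proof of Theorem 1(b) runs the classical construction by successive perturbations for a whole Cantor set of inputs at once.

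### 3.3 Imperfect sources of randomness

Taking random numbers from the input is an existing idea. Goldreich and Wigderson (2002) used it, together with extractors, to obtain discrete algorithms that err on few inputs. Lairez (2017) used the digits of the input to derandomize the solution of polynomial systems on the average.

Averaging with a weak random source is equivalent to randomness extraction, see Zuckerman (1997), and optimal extractors are obtained by random choice, see Radhakrishnan and Ta-Shma (2000). Lemma 1 below makes such a choice on each dyadic level and sums over the levels, as Dudley (1969) did for empirical measures. We know of no earlier determination of the dimension in Theorem 1 or of the rates in Theorem 2.

## 4 The noise may be absent or dependent

For $1/d<\alpha<1/2+1/d$ put

$$s(\alpha)=\begin{cases}\alpha d-1&\text{for }\alpha\le1/2,\\[2pt]\dfrac{\alpha-1/d}{1/2+1/d-\alpha}&\text{for }\alpha>1/2.\end{cases}$$

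**Theorem 1** *Let the data be exact and let $\alpha>1/d$.*

*(a) If $\alpha<1/2+1/d$, there is an adaptive method such that $\dim_{\log}(E_\alpha\cap V)\le s(\alpha)$ for every finite-dimensional subspace $V\subset X$.*

*(b) For every method there is $f\in F$ such that*

$$\dim_{\log}\{c\in[0,1]:\ f+c\in E_\alpha\}\ge\alpha d-1.$$

*(c) If the method is nonadaptive, or if $\alpha>1/2+1/d$, there is $f\in F$ such that $f+c\in E_\alpha$ for almost every $c\in[0,1]$.*

*In particular,*

$$\min_{\rm methods}\ \sup_{\dim V<\infty}\ \dim_{\log}(E_\alpha\cap V)=\alpha d-1\qquad\text{for }1/d<\alpha\le1/2.$$

Thus for $d\ge3$, the price of obtaining Plaskota's rate $n^{-1/2}$ without noise is an exceptional set of logarithmic dimension $d/2-1$.

The method in (a) does not depend on $V$. Its exceptional set is null on every line, so it is shy in the sense of Hunt *et al.* (1992). More strongly, take any $f,g\in X$ with $g\ne0$, and any random variable $\xi$ whose law gives no mass to sets of Hausdorff dimension zero. Then the error for $f+\xi g$ is almost surely $O(n^{-\alpha})$, although the method knows neither $g$ nor the law of $\xi$.

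**Theorem 2** *Let $k\ge2$, $q=\lfloor k/2\rfloor$ and $\sigma>0$. As $n\to\infty$, with constants depending on $d,k,\sigma$,*

$$R^{(k)}_{\rm adp}(n,\sigma)\asymp\begin{cases}n^{-(q+1)/d}&\text{for }d>2q+2,\\ n^{-1/2}&\text{for }d<2q+2.\end{cases}$$

*For $d=2q+2$ the error is at least $\sigma n^{-1/2}$ and is $O(n^{-1/2}\log n)$. In all cases, and for all $n$,*

$$R^{(k)}_{\rm adp}(n,\sigma)\ge\tfrac18(2n)^{-(q+1)/d}.\tag{3}$$

So the rate $n^{-1/2}$ survives for $k\ge d$ and is lost for $k<d-2$. By (3), error $\varepsilon$ requires at least $\frac12(8\varepsilon)^{-d/(q+1)}$ observations.

The two theorems share the exponent $(1+s)/d$, with $s=\alpha d-1$ in the first and $s=q$ in the second. In both situations the design sees a random word in which no prefix of length $m$ has probability much above $m^{-s}$. The letters are binary digits of function values in one case and rounded noisy observations in the other.

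A prefix of length $m$ turns out to be enough to average a bounded function on $m^{1+s}$ cells with error $\sqrt{m/n}$. Short prefixes therefore give accuracy, and long ones give resolution. We get both by letting a short prefix fix the coarse position of each node and longer prefixes fix its finer digits, where a Lipschitz function varies less. The construction ends at $m\approx n$, with cells of side $n^{-(1+s)/d}$.

## 5 Proofs

### 5.1 A quadrature rule for weak sources

**Lemma 1** *Let $s>0$, let $N=2^{dj}$ with an integer $j\ge1$, and let $A$ be a finite set with $|A|\ge2$. There are maps $u_1,\dots,u_N:A^N\to D$ with the following property. Suppose that a random word $\omega\in A^N$ satisfies, for some $b\ge1$,*

$$\mathbb P((\omega_1,\dots,\omega_m)=w)\le b\,m^{-s},\qquad1\le m\le N,\quad w\in A^m.\tag{4}$$

*Then, for every $f\in F$, the rule $Q_\omega(f)=N^{-1}\sum_if(u_i(\omega))$ satisfies*

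$$\big(\mathbb E(S(f)-Q_\omega(f))^2\big)^{1/2}\le2N^{-(1+s)/d}+2\sqrt{\frac{b+8\log|A|}{N}}\sum_{j<l\le(1+s)j}2^{\,l\left(\frac d{2+2s}-1\right)}.\tag{5}$$

*Proof.* Put $L=\lfloor(1+s)j\rfloor$ and $m_l=\lceil2^{dl/(1+s)}\rceil$ for $j\le l\le L$. Then $m_l\le N$. We construct nested dyadic cubes

$$B_i^j\supset B_i^{j+1}(\omega)\supset\dots\supset B_i^L(\omega),\qquad1\le i\le N,$$

where $B_i^l(\omega)$ has side $2^{-l}$ and depends only on the first $m_l$ letters. The cubes $B_1^j,\dots,B_N^j$ are all the dyadic cubes of side $2^{-j}$. The node $u_i(\omega)$ is the center of $B_i^L(\omega)$.

Suppose level $l-1$ has been fixed, and write $m=m_l$ and $M=2^{dl}$. Independently for all $i$ and all $w\in A^m$, choose $B_i^l(w)$ uniformly among the $2^d$ children of $B_i^{l-1}(w)$. For a function $g$ on the $M$ cubes of level $l$, let $\bar g(B)$ be its mean over the children of $B$, and put

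$$e_w(g)=\frac1N\sum_{i=1}^N\big(g(B_i^l(w))-\bar g(B_i^{l-1}(w))\big).$$

For fixed $g\in\{-1,1\}^M$ the variables $e_w(g)$ are independent. Hoeffding's lemma gives $\mathbb E\exp(\lambda e_w(g))\le\exp(\lambda^2/(2N))$. Averaging over $\lambda\sim\mathcal N(0,N/2)$ yields $\mathbb E\exp(Ne_w(g)^2/4)\le\sqrt2$. Hence, for a nonempty set $W\subset A^m$, the inequality

$$\sum_{w\in W}e_w(g)^2\le\frac4N\big(|W|\log(8|A|^m)+M\big)\tag{6}$$

fails with probability at most $(4|A|^m)^{-|W|}e^{-M}$. The sum of these probabilities over all $W$ and $g$ is at most $(2/e)^M/3<1$. We fix a choice of the cubes for which (6) always holds. By convexity, it then holds for all $g\in[-1,1]^M$.

Let $a=4N^{-1}\log(8|A|^m)$. Applying (6) to $W=\{w:e_w(g)^2>a\}$ gives $\sum_w(e_w(g)^2-a)_+\le4M/N$. If $w$ is now the prefix of length $m$ of the random word $\omega$, then (4) implies

$$\mathbb E\,e_w(g)^2\le a+\frac{4bM}{Nm^s}\le\frac4N\,(8\log|A|+b)\,2^{dl/(1+s)}.\tag{7}$$

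Finally, let $f\in F$, and let $f_B$ denote its mean on $B$. For a cube $B$ of level $l$ with parent $B'$, put $g_l(B)=2^l(f_B-f_{B'})$. The children of $B'$ are translates of $B$ by vectors of norm at most $2^{-l}$, so $|g_l|\le1$. Also $\bar g_l=0$. Since $S(f)=N^{-1}\sum_if_{B_i^j}$, telescoping gives

$$\Big|Q_\omega(f)-S(f)-\sum_{l=j+1}^L2^{-l}e_{(\omega_1,\dots,\omega_{m_l})}(g_l)\Big|\le2^{-L}.$$

Now (5) follows from (7) and Minkowski's inequality. $\square$

Define the strictly increasing concave function

$$\gamma(s)=\frac1d+\min\Big\{\frac sd,\ \frac s{2+2s}\Big\}.$$

The sum in (5) is geometric and has at most $sj$ terms. Comparing them with the values at $l=j$ and $l=(1+s)j$, we see that the right side of (5) is at most

$$2(1+sj)\,(b+8\log|A|)^{1/2}\,N^{-\gamma(s)}.\tag{8}$$

If $d\ne2+2s$, the factor $1+sj$ can be replaced by a constant depending only on $d$ and $s$.

### 5.2 Proof of Theorem 1(a)

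Let $s=s(\alpha)$, so that $\gamma(s)=\alpha$. Fix a dense sequence $v_1,v_2,\dots$ in $D$. The method proceeds in stages $j=1,2,\dots$, with

$$N_j=2^{dj},\qquad s_j=s+j^{-1/2},\qquad A_j=\{0,1\}^j.$$

At stage $j$ we observe $f(v_j)$ and form a word $\omega^j(f)$ of length $N_j$ over $A_j$. Its $m$th letter lists the $m$th binary digits of the fractional parts of $f(v_1),\dots,f(v_j)$. We then compute $Q_{\omega^j(f)}(f)$, using the rule of Lemma 1 for $s_j,N_j,A_j$. The estimate $S_n(f)$ is the result of the last stage completed within $n$ observations, or zero if there is none.

Let $\Delta_j(f)$ be the absolute error of stage $j$. The first $j+1$ stages use $O(N_j)$ observations. Hence $f\notin E_\alpha$ whenever $N_j^\alpha\Delta_j(f)$ is bounded.

Suppose that $\dim_{\log}(E_\alpha\cap V)>s$ for a finite-dimensional $V$. The set $E_\alpha\cap V$ is Borel, so a compact subset of it carries a probability measure $\nu$ satisfying (2) with some $s'>s$. Since the $v_i$ are dense, there is $j_0$ such that $\max_{i\le j_0}|f(v_i)|$ is a norm on $V$. We use this norm.

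Let $j\ge j_0$. Prescribing the first $m$ letters of $\omega^j(f)$ and the integer parts of $f(v_1),\dots,f(v_{j_0})$ confines $f\in V$ to a set of diameter at most $2^{-m}$. Only finitely many vectors of these integer parts occur on the support of $\nu$. So, when $f$ has law $\nu$, each prefix of length $m$ has probability at most $bm^{-s'}$, with $b$ independent of $j$ and $m$. For large $j$ we have $s_j\le s'$, and $\omega^j(f)$ satisfies (4) with exponent $s_j$.

The word depends on the integrand, but linearity of the rule removes this difficulty. Choose a basis $f_1,\dots,f_r\in F$ of $V$. The coordinates in this basis are bounded on the support of $\nu$, so there

$$\Delta_j(f)\le C\sum_{i=1}^r|S(f_i)-Q_{\omega^j(f)}(f_i)|.$$

We apply (8) to each of the fixed functions $f_i$. By concavity, $\gamma(s_j)-\alpha\ge\delta j^{-1/2}$, where $\delta=\gamma(s+1)-\gamma(s)>0$. Thus, for large $j$,

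$$\int N_j^{2\alpha}\Delta_j(f)^2\,d\nu(f)\le C'j^3\,2^{-2d\delta\sqrt j}.$$

The right side is summable, so $N_j^\alpha\Delta_j(f)\to0$ for $\nu$-almost every $f$. This contradicts $\nu(E_\alpha)=1$. $\square$

### 5.3 Proof of Theorem 1(b)

For an integer $p$, consider the $p^d$ open cubes $B$ of the regular grid in $D$, and put $\psi_B(u)=\operatorname{dist}(u,\mathbb R^d\setminus B)$. Every sum $\sum_B\theta_B\psi_B$ with $|\theta_B|\le1$ lies in $F$, and

$$S(\psi_B)=\kappa p^{-d-1},\qquad\kappa=1/(2d+2).$$

Let $s=\alpha d-1>0$ and

$$h(r)=(\log(1/r))^{-s}(\log\log(1/r))^{s+2},\qquad0<r\le r_0,$$

where $r_0$ is so small that $h$ is positive and increasing. Put $h(r)=h(r_0)$ for $r>r_0$. For each $0<s'<s$, the ratio $h/h_{s'}$ is bounded.

We construct increasing integers $n_j$, functions $g_j$, and decreasing compact sets $Z_j\subset[0,1]$. Each $Z_j$ will carry a probability measure $\nu_j$ with bounded density such that

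$$\nu_j(J)\le b_j\,h(|J|)\quad\text{for all intervals }J.\tag{9}$$

We start with $n_0=1$, $g_0=0$, $Z_0=[0,1]$, Lebesgue measure $\nu_0$, and a suitable $b_0$. In step $j\ge1$, let $\eta=2^{-j-2}$, take $n>n_0+\dots+n_{j-1}$, and put

$$K=\lceil n^s/\log n\rceil,\qquad p=\lceil(4Kn)^{1/d}\rceil.$$

As $n\to\infty$, we have $p\to\infty$ and $p=o(n^\alpha)$. We choose $n_j=n$ large enough for the finitely many requirements below.

*Selecting constants with few designs.* For $c\in[0,1]$, list the points at which $T_{n_1},\dots,T_{n_j}$ observe the function $g_{j-1}+c$. There are at most $2n$ of them. The *type* of $c$ records, for each point, the grid cube containing it, or that there is none. It is a Borel function of $c$ with at most $(p^d+1)^{2n}$ values.

Split $[0,1]$ into intervals $I_1,\dots,I_K$, each of $\nu_{j-1}$-measure $1/K$. Each $I_a$ contains a Borel set $Y_a$ on which the type is constant and for which

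$$\nu_{j-1}(Y_a)\ge K^{-1}(p^d+1)^{-2n}.$$

Let $Y=\bigcup_aY_a$ and $\mu=K^{-1}\sum_a\nu_{j-1}(\,\cdot\mid Y_a)$. We claim that, for large $n$,

$$\mu(J)\le(b_{j-1}+\eta)\,h(|J|)\quad\text{for all intervals }J.\tag{10}$$

Put $r_n=n^{-(4s+6)n}$. For large $n$ we have $p^d+1\le n^{s+1}$, and so the density of $\mu$ is at most $r_n^{-1/2}$. If $|J|<r_n$, it follows that $\mu(J)\le|J|^{1/2}\le\eta h(|J|)$. If $|J|\ge r_n$, we use $\mu(I_a)=\nu_{j-1}(I_a)$ to get

$$\mu(J)\le\nu_{j-1}(J)+2/K.$$

Since $Kh(r_n)\asymp\log n$, we have $2/K\le\eta h(r_n)\le\eta h(|J|)$ for large $n$. This proves (10).

*Adding an unobserved perturbation.* The types of $Y_1,\dots,Y_K$ involve at most $2nK\le p^d/2$ cubes. Let $\varphi_j=2^{-j}\sum_B\psi_B$, where the sum runs over all the other cubes. Then $2^{-j-1}\kappa/p\le S(\varphi_j)\le2^{-j}/p$. For large $n$, therefore,

$$\tfrac12\eta\,S(\varphi_j)\ge j\,n^{-\alpha}\qquad\text{and}\qquad S(\varphi_j)\le2^{-j}n_{j-1}^{-\alpha}.\tag{11}$$

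For $c\in Y$, the function $\varphi_j$ vanishes at all the listed points. So each of $T_{n_1},\dots,T_{n_j}$ produces the same points and data for $g_{j-1}+\theta\varphi_j+c$ as for $g_{j-1}+c$. In particular, the signed error of $S_{n_j}$ is an affine function of $\theta$ with slope $S(\varphi_j)$. By (11), its absolute value is below $jn_j^{-\alpha}$ only on an interval of length at most $\eta$.

By Fubini's theorem there is $\theta_j\in[0,1]$ such that $g_j=g_{j-1}+\theta_j\varphi_j$ satisfies

$$|S(g_j+c)-S_{n_j}(g_j+c)|\ge j\,n_j^{-\alpha}\tag{12}$$

for all $c$ outside a set of $\mu$-measure at most $\eta$. Choose a compact set $Z_j\subset Z_{j-1}\cap Y$ on which (12) holds and for which $\mu(Z_j)\ge1-2\eta$. Then $\nu_j=\mu(\,\cdot\mid Z_j)$ has bounded density and satisfies (9) with $b_j=(b_{j-1}+\eta)/(1-2\eta)$. This completes step $j$.

*Passing to the limit.* Since $\varphi_j\in2^{-j}F$ and $0\le\varphi_j\le2^{-j}$, the limit $f=\lim g_j$ exists and lies in $F$. Fix $c\in Z=\bigcap_jZ_j$ and $j\ge1$. By induction on $i\ge j$, the design $T_{n_j}$ produces the same points and data for all the functions $g_i+c$, and hence for $f+c$. By (11), $|S(f)-S(g_j)|\le n_j^{-\alpha}$. Thus (12) gives

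$$|S(f+c)-S_{n_j}(f+c)|\ge(j-1)\,n_j^{-\alpha},$$

so $f+c\in E_\alpha$ for every $c\in Z$.

The numbers $b_j$ are bounded, because the values of $\eta$ are summable. Any weak limit point $\nu$ of the $\nu_j$ is therefore a probability measure on $Z$ with $\nu(J)\le Ch(|J|)$ for all open intervals $J$. It satisfies (2) for every $0<s'<s$. Hence $\dim_{\log}Z\ge s$. $\square$

### 5.4 Proof of Theorem 1(c)

Let $n_j=2^{dj-1}$, and let $\mathcal B_j$ consist of the $2n_j$ open dyadic cubes of side $2^{-j}$. We take a random element of $F$ of the form

$$f=\sum_{j\ge1}\frac1{2j^2}\sum_{B\in\mathcal B_j}\theta_B\psi_B,\qquad|\theta_B|\le1.$$

A cube $B\in\mathcal B_j$ contributes $\theta_Bw_j$ to the integral, where $w_j\asymp j^{-2}n_j^{-1-1/d}$. Fix $c$, and let $\pi_j$ be the probability that the absolute error of $S_{n_j}$ for $f+c$ is at most $jn_j^{-\alpha}$.

If the method is nonadaptive, take independent $\theta_j$ uniform on $[0,1]$. For $B\in\mathcal B_j$, set $\theta_B=0$ if $B$ contains a point of $T_{n_j}$, and $\theta_B=\theta_j$ otherwise. Given all $\theta_i$ with $i\ne j$, the estimate is fixed, while the integral is uniform on an interval of length at least $n_jw_j$. Hence $\pi_j=O(j^3n_j^{1/d-\alpha})$.

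If $\alpha>1/2+1/d$, let the $\theta_B$ be independent fair signs. Condition on the signs of all levels other than $j$, and reveal a sign of level $j$ whenever $T_{n_j}$ visits its cube. At the end the estimate is determined, and at least $n_j$ signs remain independent and fair. Their sum takes each value with probability at most $n_j^{-1/2}$. Hence

$$\pi_j\le n_j^{-1/2}\big(1+jn_j^{-\alpha}/w_j\big)=O\big(n_j^{-1/2}+j^3n_j^{1/2+1/d-\alpha}\big).$$

In both cases $\pi_j\to0$. By Fatou's lemma, the error almost surely exceeds $jn_j^{-\alpha}$ for infinitely many $j$, and so $f+c\in E_\alpha$. Fubini's theorem gives one $f$ for which this holds for almost every $c\in[0,1]$. $\square$

### 5.5 Proof of Theorem 2

We begin with the lower bounds. For constant functions and Gaussian white noise, every design leads to estimating a normal mean from $n$ observations. The minimax error of that problem is $\sigma n^{-1/2}$.

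For (3) we use a construction of Alon *et al.* (1986): there are $2^r-1$ fair signs that are $(2q+1)$-wise independent and are defined on a probability space with at most $2\cdot2^{rq}$ points. Take $n<2^r\le2n$, keep $n$ of the signs and multiply them by $\sigma$. This gives a law in $W_k(\sigma)$ supported on at most $2(2n)^q$ vectors.

Run a given design on the zero function with each of these noise vectors. The set $P$ of all observed points has at most $M=(2n)^{q+1}$ elements. The function $f_P=\operatorname{dist}(\cdot,P)$ belongs to $F$. For each of the noise vectors, $f_P$ and $-f_P$ give the same data, so every estimator has error at least $S(f_P)$. The set where $f_P<\frac12(2M)^{-1/d}$ has volume at most $1/2$. Hence $S(f_P)\ge\frac18M^{-1/d}$, which is (3).

For the upper bound, let $N=2^{dj}$ be the largest power of $2^d$ not exceeding $n/2$. We make $N$ observations at the origin and set

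$$\omega_i=\lfloor y_i/\sigma\rfloor\bmod6,\qquad1\le i\le N.$$

These letters are $k$-wise independent. We show that they satisfy (4) with $s=q$.

Let $z$ be the difference of two independent copies of $x_i$. Then $\mathbb Ez^2=2\sigma^2$ and $\mathbb Ez^4\le12\sigma^4$. The Paley–Zygmund and Markov inequalities give

$$\mathbb P(\sigma<|z|<5\sigma)\ge\frac1{12}-\frac{12}{625}>\frac1{16}.$$

On this event the two copies produce different letters, whatever the value of $f(0)$. So each value of $\omega_i$ has probability at most $\sqrt{15/16}\le31/32$.

Given a word $w$ of length $m$, let $\xi_i$ be the indicator of $\omega_i\ne w_i$, so that $\mathbb E\xi_i\ge1/32$. We use the standard moment argument for limited independence. In the expansion of $\mathbb E(\sum_{i\le m}(\xi_i-\mathbb E\xi_i))^{2q}$, a term vanishes if some index occurs in it exactly once. At most $q^{2q}m^q$ terms remain, each bounded by 1. Therefore

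$$\mathbb P(\xi_1=\dots=\xi_m=0)\le\frac{q^{2q}m^q}{(m/32)^{2q}}=(32q)^{2q}m^{-q}.$$

Now take $t_{N+i}=u_i(\omega)$ from Lemma 1 with $s=q$, and let $S_n$ be the mean of $y_{N+1},\dots,y_{2N}$. Then

$$S_n(f,x)=Q_\omega(f)+\frac1N\sum_{i=N+1}^{2N}x_i.$$

The two terms may be dependent, but the second has root mean square $\sigma N^{-1/2}$. By Minkowski's inequality and (8), the error is $O(n^{-\gamma(q)}+n^{-1/2})$, with an additional factor $\log n$ if $d=2q+2$. It remains to note that $\gamma(q)=(q+1)/d$ for $d\ge2q+2$, and $\gamma(q)>1/2$ otherwise. $\square$

**Remark 1** *The proof of (3) applies to any convex and symmetric class and any linear functional, since the worst case error for a fixed set $P$ equals $\sup\{S(f):f\in F,\ f|_P=0\}$, see Traub et al. (1988). Thus $n$ adaptive observations with unknown noise from $W_k(\sigma)$ are never better than $(2n)^{q+1}$ exact nonadaptive ones. By Theorem 2, the exponent $q+1$ cannot be lowered.*

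**Remark 2** *Pairwise independence cannot be replaced by zero correlation. Let $x=0$ with probability $1/2$, and otherwise let the $x_i$ be independent fair choices from $\pm\sqrt2\,\sigma$. This noise is uncorrelated and meets the moment conditions of Section 2.2. Half of the time the data are exact, so the minimal error is again at least of order $n^{-1/d}$.*
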